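\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mH}{\mathbf H}
\newcommand{\mX}{\mathbf X}

\title[The spectral law of Wigner block-matrices]{A short proof of the existence of the spectral law of a fixed block-structure with large Wigner blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oraby proved that a fixed symmetric block-structure, filled with large
independent Wigner matrices, almost surely has a non-random symmetric
limiting spectral measure. We obtain this theorem from one induction,
which compares the diagonal blocks of the resolvent with the convergents
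of a continued fraction, and from McDiarmid's inequality. The proof uses
no truncation, no counting and no free probability, and it solves no
matrix equation. The laws of the entries are fixed, and the only moment
assumption is that the off-diagonal entries are centered with finite
variance.
\end{abstract}

\maketitle

\section{Preliminaries and main results}

We write $\Tr$ for the trace and $\tr_n=\frac1n\Tr$ for the normalized
trace on $n\times n$ matrices. The spectral measure $\mu_{\mA}$ of a
Hermitian $n\times n$ matrix $\mA$ puts mass $1/n$ at each eigenvalue,
counted with multiplicity. Weak convergence is denoted by
$\xrightarrow{\calD}$, and $i$ is always the imaginary unit.

\begin{defn}
A symmetric block-structure $\bB_k$ is a symmetric $k\times k$ array of
letters from an alphabet $\{1,\dots,h\}$. Let $S_\alpha$ be the symmetric
$0$--$1$ matrix that marks the positions of the letter $\alpha$.
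Substituting a matrix $\mA(\alpha)$ for each letter $\alpha$ gives
$$\bB_k(\mA(1),\dots,\mA(h))=\sum_{\alpha=1}^h S_\alpha\otimes\mA(\alpha).$$
\end{defn}

\begin{defn}
Let $(X_{jl})_{1\le j\le l}$ be independent random variables and put
$X_{lj}=\overline{X_{jl}}$. Suppose that those with $j<l$ have a common
complex law with $EX_{12}=0$ and $E|X_{12}|^2=\sigma^2<\infty$, and that
those with $j=l$ have a common real law. Then
$\mA_n=n^{-1/2}(X_{jl})_{j,l=1}^n$ is called a
$\mathbf{Wigner}(n,\sigma^2)$ matrix.
\end{defn}

Given $\bB_k$ and variances $\sigma_1^2,\dots,\sigma_h^2$, define a map on
$k\times k$ matrices and a number by
$$\eta(b)=\sum_{\alpha=1}^h\sigma_\alpha^2\,S_\alpha bS_\alpha,
\qquad v=\Tr\eta(I).$$
For $t>0$, the convergents $g_r=g_r(t)$ of our continued fraction are
\begin{equation}\label{cf}
g_0=0,\qquad g_{r+1}=\bigl(I+t^2\eta(g_r)\bigr)^{-1}.
\end{equation}
Since $\eta$ preserves positive semidefiniteness, they are well defined
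and $0\le g_r\le I$. Finally, for a finite measure $\mu$ on $\mathbb R$ let
$$\varphi_\mu(t)=\int\frac{\mu(dx)}{1+itx}.$$

\begin{thm}[\textbf{Existence Theorem}]\label{T1}
Fix a symmetric block-structure $\bB_k$. Let $\mA_n(\alpha)$,
$\alpha=1,\dots,h$, be independent $\mathbf{Wigner}(n,\sigma_\alpha^2)$
matrices, and let $\mX_{n,k}=\bB_k(\mA_n(1),\dots,\mA_n(h))$. Then
$$\mu_{\mX_{n,k}}\xrightarrow{\calD}\mu\quad\mbox{as $n\to\infty$}\qquad a.s.,$$
where $\mu$ is a non-random symmetric probability measure that depends
only on $\bB_k$ and the variances. It is determined by
$$\varphi_\mu(t)=\lim_{r\to\infty}\tr_k g_r(t)
\qquad\mbox{for $t>0$ with $vt^2<1$.}$$
\end{thm}

This is Theorem 1 of Oraby \cite{Oraby}, where the off-diagonal entries
are also required to have a fourth moment and the diagonal entries a
second moment. The variances are left implicit there; the case $k=1$
shows that they are part of the data. The proof is given in Section
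\ref{proofs}.

The description of $\mu$ also yields the circulant law of
\cite[Proposition 1]{Oraby}. Let $\gamma_{s}$ denote the centered
semicircle law of variance $s$.

\begin{cor}
Let $\bB_k$ be the symmetric circulant structure with
$\lfloor k/2\rfloor+1$ distinct letters, let every $\sigma_\alpha^2$ equal
$1/k$, and put $d=\gcd(2,k)$. Then
$$\mu=\frac{k-d}{k}\,\gamma_{(k-d)/k}+\frac dk\,\gamma_{(2k-d)/k}.$$
\end{cor}

\begin{proof}
Let $P$ be the cyclic shift. The matrices $S_\alpha$ are $I$, the
$P^j+P^{-j}$ with $1\le j<k/2$, and $P^{k/2}$ if $k$ is even. Hence
$\eta(b)=\eta(I)b$ for circulant $b$, and
$k\,\eta(I)=(k-d)I+\sum_{j=0}^{k-1}P^{2j}$. So $d$ eigenvalues of
$\eta(I)$ equal $(2k-d)/k$ and the others equal $(k-d)/k$. In the Fourier
basis, \eqref{cf} splits into the scalar recursions
$g\mapsto(1+st^2g)^{-1}$, one for each eigenvalue $s$. When $vt^2<1$, each
is a contraction of $[0,1]$. Its limit is the positive root of
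$st^2g^2+g=1$, which is $\varphi_{\gamma_s}(t)$.
\end{proof}

Three routes to results like Theorem \ref{T1} are known. The first is the
method of moments. Oraby \cite{Oraby} truncates the entries, invokes the
almost sure boundedness of the norm of a Wigner matrix and the formula
for the limiting mixed moments, and bounds a variance by counting. For
Gaussian blocks, Rashidi Far, Oraby, Bryc and Speicher \cite{ROBS} sum
over non-crossing pairings and arrive at a matrix equation for the limit.
The second route, taken by Banna and C\'ebron \cite{BC}, combines
Lindeberg's replacement method with an analysis of the Gaussian case. The
third, which is closest to ours, is the Schur complement method of Pastur
\cite{Pastur}. It was developed for block-matrices by Girko \cite{Girko}
and by Alt, Erd\H{o}s, Kr\"uger and Nemish \cite{AEKN}. There one shows
that a quadratic form concentrates, replaces the resolvent of a minor by
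that of the whole matrix to get an approximate equation, and proves that
the exact equation has a unique and stable solution. These works also
treat models and questions that we do not consider.

Our simplification is to leave the Schur recursion open: we compare the
resolvent of the matrix with $g_{r+1}$ and that of its minor with $g_r$.
The minor then never has to be compared with the whole matrix, and there
is no equation to analyze. Because $g_r$ is deterministic, the main term
of the quadratic form is handled by the ordinary law of large numbers.
This is why neither truncation nor a fourth moment is needed. The total
mass and the symmetry of the limit are read off from $g_1=I$ and
$g_r=g_r^*$.

The individual devices are borrowed. An $L^1$ contraction far from the
real axis, iterated along the depth of a tree, is used for sparse graphs
by Bordenave and Lelarge \cite[Section 4]{BL}. Yaskov \cite{Yaskov}, in
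his proof of the Marchenko--Pastur theorem, bounds the off-diagonal part
of a quadratic form with second moments as we do. Iterations such as
\eqref{cf} are studied by Helton, Rashidi Far and Speicher \cite{HRS}.
Concentration through a rank bound is as in Guntuboyina and Leeb
\cite{GL}, and the exchange of tensor factors below appears in
\cite{Oraby}. No result of these papers is assumed.

\section{Proofs}\label{proofs}

Let $|b|=(\Tr bb^*)^{1/2}$ be the Hilbert--Schmidt norm. It is
submultiplicative, and it does not increase when $b$ is multiplied by a
contraction, that is, by a matrix of operator norm at most one. An
$m\times m$ contraction has $|b|\le\sqrt m$. If $\mH$ is Hermitian, then
$(I+it\mH)^{-1}$ is a contraction for real $t$, and so are its diagonal
blocks. Besides Helly's selection theorem and Stieltjes inversion, we use
three textbook facts.

\begin{enumerate}
\item \emph{Schur's formula.} Let $M'$ be obtained from a block-matrix $M$
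by deleting block row and column $j$. If both are invertible, then
$$(M^{-1})_{jj}=\Bigl(M_{jj}-\sum_{l,m\ne j}M_{jl}\,(M'^{-1})_{lm}\,M_{mj}\Bigr)^{-1}.$$

\item \emph{The law of large numbers in $L^1$.} If $Y_1,Y_2,\dots$ are
i.i.d.\ integrable centered $k\times k$ matrices, then
$E|Y_1+\dots+Y_n|=o(n)$, and therefore
$\max_{m\le n}E|Y_1+\dots+Y_m|=o(n)$.

\item \emph{McDiarmid's inequality} \cite{McD}. If a real function $f$ of
$n$ independent random elements changes by at most $c$ whenever one of
them is changed, then
$P(|f-Ef|\ge\epsilon)\le2\exp(-2\epsilon^2/(nc^2))$ for $\epsilon>0$.
\end{enumerate}

Let $X_{jl}(\alpha)$ be the entries of $\sqrt n\,\mA_n(\alpha)$. Exchanging
the two tensor factors shows that $\mX_{n,k}$ is unitarily equivalent to
$$\mH_n=\frac1{\sqrt n}(W_{jl})_{j,l=1}^n,\qquad
W_{jl}=\sum_{\alpha=1}^hX_{jl}(\alpha)S_\alpha .$$
The $k\times k$ blocks $W_{jl}$, $j\le l$, are independent, with one law
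on the diagonal and one above it, and $W_{lj}=W_{jl}^*$. For $j\ne l$ and
deterministic $b$,
\begin{equation}\label{moments}
EW_{jl}=0,\qquad E(W_{jl}\,b\,W_{lj})=\eta(b),\qquad E|W_{jl}|^2=v.
\end{equation}

For $0\le p<n$ let $\mH_{n,p}=n^{-1/2}(W_{jl})_{j,l=1}^{n-p}$, and put
$$\delta_n(r,p)=\max_{j\le n-p}
E\bigl|\bigl((I+it\mH_{n,p})^{-1}\bigr)_{jj}-g_r\bigr|.$$

\begin{thm}\label{T2}
Under the assumptions of Theorem \ref{T1}, for every $t>0$ and all
integers $r,p\ge0$,
$$\limsup_{n\to\infty}\delta_n(r,p)\le\sqrt k\,(vt^2)^r.$$
\end{thm}

\subsection{Proof of Theorem \ref{T2}}

Since $g_0=0$, we have $\delta_n(0,p)\le\sqrt k$ for every $p$. By
induction on $r$, it is enough to prove that for fixed $r$ and $p$
\begin{equation}\label{step}
\delta_n(r+1,p)\le vt^2\,\delta_n(r,p+1)+o(1).
\end{equation}

Fix $j\le n-p$. Let $R=(I+it\mH_{n,p})^{-1}$, and define $R'$ in the same
way after deleting block row and column $j$ of $\mH_{n,p}$. Then $R'$ is
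independent of the row $(W_{jl})_l$. With its indices renumbered in
increasing order, it has the law of $(I+it\mH_{n,p+1})^{-1}$. In what
follows, $l$ and $m$ run over $\{1,\dots,n-p\}\setminus\{j\}$. Schur's
formula gives
$$(R_{jj})^{-1}=I+\frac{it}{\sqrt n}W_{jj}+t^2Q,\qquad
Q=\frac1n\sum_{l,m}W_{jl}R'_{lm}W_{mj}.$$
In the identity
$R_{jj}-g_{r+1}=R_{jj}\bigl(g_{r+1}^{-1}-(R_{jj})^{-1}\bigr)g_{r+1}$,
both $R_{jj}$ and $g_{r+1}$ are contractions. In particular their
difference has norm at most $2\sqrt k$, and
\begin{equation}\label{diff}
|R_{jj}-g_{r+1}|\le
\min\Bigl(2\sqrt k,\frac{t|W_{jj}|}{\sqrt n}\Bigr)+t^2|Q-\eta(g_r)|.
\end{equation}
The mean of the minimum does not depend on $j$, and it tends to zero by
bounded convergence. Next, $Q-\eta(g_r)=U_1+U_2+U_3$, where
\begin{align*}
U_1&=\frac1n\sum_lW_{jl}(R'_{ll}-g_r)W_{lj},\\
U_2&=\frac1n\sum_lW_{jl}\,g_rW_{lj}-\eta(g_r),\\
U_3&=\frac1n\sum_{l\ne m}W_{jl}R'_{lm}W_{mj}.
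\end{align*}

By independence and \eqref{moments}, $E|U_1|\le v\,\delta_n(r,p+1)$.

The sum in $U_2$ has $n-p-1$ integrable terms, each of mean $\eta(g_r)$.
Those with $l<j$ are i.i.d., as are those with $l>j$, and the two laws do
not depend on $j$ or $n$. The law of large numbers, applied to each
group, gives $E|U_2|\to0$ uniformly in $j$.

The terms $T_{lm}=W_{jl}R'_{lm}W_{mj}$ with $l<m$ are orthogonal in $L^2$.
Indeed, given two different pairs $l<m$ and $l'<m'$, some index $q$
belongs to only one of them. The product $T_{lm}T_{l'm'}^*$ then contains
exactly one factor $W_{jq}$ or $W_{jq}^*$, and this factor is centered and
independent of the others. Hence
$$E\Bigl|\sum_{l<m}T_{lm}\Bigr|^2=\sum_{l<m}E|T_{lm}|^2
\le v^2E|R'|^2\le v^2nk.$$
The same holds for $l>m$, so $E|U_3|\le2v\sqrt{k/n}$.

Taking expectations in \eqref{diff} and then the maximum over $j$ proves
\eqref{step}. \qed

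\subsection{Proof of Theorem \ref{T1}}

Fix $t>0$ with $vt^2<1$, and let
$$\varphi_n(t)=\varphi_{\mu_{\mX_{n,k}}}(t)=\tr_{nk}(I+it\mH_n)^{-1}.$$
Since $|\tr_kb|\le|b|/\sqrt k$, Theorem \ref{T2} with $p=0$ gives
$\limsup_n|E\varphi_n(t)-\tr_kg_r|\le(vt^2)^r$ for every $r$. Thus
$E\varphi_n(t)$ is a Cauchy sequence, and its limit $\varphi(t)$ satisfies
\begin{equation}\label{limit}
|\varphi(t)-\tr_kg_r(t)|\le(vt^2)^r\qquad\mbox{for all $r\ge0$.}
\end{equation}
Letting $r\to\infty$ shows that $\varphi(t)=\lim_r\tr_kg_r(t)$, which is
real. Taking $r=1$ shows that $\varphi(t)\to1$ as $t\to0$.

Regard $\varphi_n(t)$ as a function of the $n$ independent half-rows
$(W_{jl})_{l\le j}$, $j=1,\dots,n$. Changing one of them alters $\mH_n$ in
one block row and column, hence by a matrix of rank at most $2k$. By the
identity $M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}$, the contraction
$(I+it\mH_n)^{-1}$ changes by a matrix of rank at most $2k$ and operator
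norm at most $2$. So $\varphi_n(t)$ changes by at most $4/n$. By
McDiarmid's inequality, its real and imaginary parts each deviate from
their means by $\epsilon$ or more with probability at most
$2e^{-n\epsilon^2/8}$. The Borel--Cantelli lemma now shows that, almost
surely,
\begin{equation}\label{as}
\varphi_n(t)\to\varphi(t)\qquad\mbox{for all }
t\in D=\{t\in\mathbb Q:\ t>0,\ vt^2<1\}.
\end{equation}

Fix an outcome for which \eqref{as} holds. By Helly's theorem, every
subsequence of $\mu_{\mX_{n,k}}$ has a further subsequence that converges
vaguely to a measure $\mu$ of mass at most one. As $(1+itx)^{-1}$ vanishes
at infinity, $\varphi_\mu=\varphi$ on $D$. These values determine $\mu$.
Indeed, the Cauchy transform $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ is analytic
in the upper half-plane and satisfies $zG_\mu(z)=\varphi_\mu(t)$ at
$z=i/t$, so the identity theorem and Stieltjes inversion apply.

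Therefore the whole sequence converges vaguely to a non-random $\mu$,
which depends only on $\eta$. Its mass is $\lim_{t\to0}\varphi(t)=1$, so
the convergence is weak. The reflection of $\mu$ has transform
$\overline{\varphi}=\varphi$ on $D$, so $\mu$ is symmetric. Finally,
bounded convergence gives
$\varphi_\mu(t)=\lim_nE\varphi_n(t)=\varphi(t)$ for every $t>0$ with
$vt^2<1$. \qed

\section{Concluding remarks}

\begin{enumerate}
\item The proof in \cite{Oraby} shows in addition that $\mu$ has compact
support. This too follows from \eqref{cf}. Let $t$ be complex with
$4v|t|^2<1$. In the operator norm $\|\eta(b)\|\le v\|b\|$, so induction
and the Neumann series show that $g_r$ is defined and $\|g_r\|\le2$. It
follows that
$$\|g_{r+1}-g_r\|\le4v|t|^2\,\|g_r-g_{r-1}\|.$$
Hence $g_r$ converges locally uniformly to an analytic function $g$,
which is Hermitian when $t^2$ is real. Put $\mathcal G(z)=z^{-1}g(i/z)$
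for $|z|>2\sqrt v$. By the identity theorem, $\tr_k\mathcal G=G_\mu$ on
the upper half of this region. Since $\tr_k\mathcal G(z)$ is real for real
$z$, Stieltjes inversion shows that $\mu$ is supported in
$[-2\sqrt v,2\sqrt v]$. For unit variances this interval is $[-2k,2k]$.
Passing to the limit in \eqref{cf} also gives
$z\mathcal G=I+\eta(\mathcal G)\mathcal G$ for $|z|>2\sqrt v$, which is
the equation found in \cite{ROBS}.

\item Section \ref{proofs} uses the form of the blocks $W_{jl}$ only
through \eqref{moments}. The conclusion of Theorem \ref{T1} therefore
holds for $\mH_n$ whenever the $k\times k$ blocks on and above the
diagonal are independent, the diagonal blocks have one fixed Hermitian
law, and those above it have the law of a fixed centered square-integrable
$W$ with $E(WbW^*)=E(W^*bW)$ for all $b$. One takes $\eta(b)$ to be this
common value. The joint law of the matrices for different $n$ plays no
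role.
\end{enumerate}

\end{document}
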